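\documentclass[11pt,a4paper]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}

\title[Log-Sobolev inequalities from local spectral conditions]{Log-Sobolev inequalities from local spectral conditions for classical and quantum spin systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that a Knabe-type operator inequality, if it holds on every subset of the sites, bounds the log-Sobolev constant of a classical or quantum spin dynamics, up to a factor that accounts for small marginals.
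For commuting finite-range Hamiltonians on $\mathbb{Z}^d$, it follows that a spectral gap $\gamma$ of the Davies generator on all regions of diameter up to a large constant times $1/\gamma$ gives a log-Sobolev constant independent of the volume.
The same method gives such a constant for a Gibbs sampler of any bounded-degree local Hamiltonian on qubits, commuting or not, at sufficiently high temperature.
\end{abstract}

\maketitle

\section{Introduction}

Let $V$ be a set of $n$ sites, each carrying a copy of $\mathbb{C}^q$, where $q\ge2$.
Consider the Gibbs state
\[
 \sigma=\frac{e^{-\beta H}}{\tr e^{-\beta H}},\qquad H=\sum_X H_X .
\]
Here $H_X$ is Hermitian, acts on the sites in $X$, and has norm at most $1$.
Every $X$ has at most $k$ sites, and every site lies in at most $\Delta$ of these sets.
We call $H$ \emph{commuting} if its terms commute. Classical spin systems correspond to diagonal terms.

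A Gibbs sampler is a reversible Markov semigroup $\rho\mapsto\rho_t$ that converges to $\sigma$, the classical example being the Glauber dynamics.
We describe it by its Laplacian $\cL$, a positive semi-definite operator on matrices with one summand for each site (see Section~\ref{sec:prelim}).
Write $D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$ for the relative entropy.
The \emph{log-Sobolev constant} \citep{OZ99,KT13} is
\[
 \alpha(\cL):=\inf_{\rho\ne\sigma}\frac{\ip{\sqrt\rho}{\cL\sqrt\rho}}{D(\rho\|\sigma)},
\]
where $\rho$ ranges over states.
A lower bound on $\alpha=\alpha(\cL)$ implies a modified log-Sobolev inequality (mLSI), and hence a bound on the mixing time in trace distance:
\begin{align}\label{eqn:decay}
 D(\rho_t\|\sigma)\le e^{-\pi\alpha t/2}D(\rho\|\sigma),\qquad
 t_{\mathrm{mix}}(\eps)\le\frac{2}{\pi\alpha}\Big(\log\log\frac1{\sigma_{\min}}+\log\frac1{2\eps^2}\Big).
\end{align}
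Here $\sigma_{\min}=e^{-O(n)}$ is the least eigenvalue of $\sigma$.
So a constant $\alpha$ gives mixing time $O(\log n)$, where a constant spectral gap gives only $O(n)$.

Spectral gaps, however, are much easier to certify locally.
\citet{CGM21} proved a sharp mLSI for the bases-exchange walk from a purely spectral input, namely that certain local matrices have one positive eigenvalue.
They asked for local-to-global theorems of this kind in greater generality, in particular on high-dimensional expanders.
We prove one for arbitrary families of local updates, classical or quantum.
Its main consequence is the following quantum counterpart of the theorem of \citet{SZ92} that uniform spectral gaps imply a log-Sobolev inequality.
We write $\gap$ for the least non-zero eigenvalue, and use the $\ell_\infty$ distance on $\mathbb{Z}^d$.

\begin{theorem}\label{thm:davies}
For all $d,R\ge1$ there is a constant $C$ with the following property.
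Let $V\subset\mathbb{Z}^d$, and let $H$ be commuting, with terms of diameter at most $R$.
Let $\cL^{\mathrm D}=\sum_i\cL^{\mathrm D}_i$ be a Davies Laplacian for $\sigma$, scaled so that $\|\cL^{\mathrm D}_i\|\le1$, and let $0<\gamma\le1$.
If $\gap(\sum_{i\in U}\cL^{\mathrm D}_i)\ge\gamma$ for every non-empty $U\subseteq V$ of diameter at most $C/\gamma$, then
\[
 \alpha(\cL^{\mathrm D})\ge\frac{\gamma^{d+2}}{C(\log q+\beta\Delta)}.
\]
\end{theorem}

Theorem~\ref{thm:davies} has no restriction on the temperature.
For a translation-invariant system, its hypothesis is a finite list of eigenvalue bounds.

For non-commuting $H$ the Davies generator is not local.
In its place we consider the quasi-local sampler $\cL^{\mathrm P}$ whose jump operators are $\sigma^{1/4}A\sigma^{-1/4}$, where $A$ ranges over the single-site Pauli matrices.
It is of the form introduced by \citet{Park00} and, as an algorithm, by \citet{CKG23} and \citet{DLL24}.

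\begin{theorem}\label{thm:noncomm}
For all $k,\Delta$ there is $\beta_0>0$ such that, for every Hamiltonian as above with $q=2$, commuting or not, and every $0\le\beta\le\beta_0$,
\[
 \alpha(\cL^{\mathrm P})\ge\frac15 .
\]
In particular, $D(\rho_t\|\sigma)\le e^{-t/4}D(\rho\|\sigma)$ for every state $\rho$ and all $t\ge0$.
\end{theorem}

Theorem~\ref{thm:davies} follows from a general criterion, Theorem~\ref{thm:main}.
The method of \citet{Kna88} bounds a spectral gap by proving $\cL^2\succeq\delta\cL$, and in doing so it discards the products of distant updates.
We show that the discarded terms are exactly what a log-Sobolev inequality needs.
Take a matrix $\phi$ that violates the inequality as much as possible, and pair its Euler--Lagrange equation with its gradients.
By our key lemma, Lemma~\ref{lem:key}, the non-linear term is at most the entropy of the gradients, plus a multiple of their norms.
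The gradients cannot violate the inequality by much more than $\phi$ does.
Hence their entropy is paid for by their Dirichlet forms, and these add up to the discarded terms.

Classical proofs \citep{SZ92,LY93,CGM21,CLV21} condition on some spins and use induction.
This is the obstacle in the quantum setting, since the log-Sobolev inequality conditioned on a quantum system is false \citep{BR22}.
Our proof never conditions: it switches updates off, and always measures entropy against the same state $\sigma$.
Extremisers have long been used in this subject \citep{Rot81,DS96,SY25}, and the inequality $\cL^2\succeq\delta\cL$ underlies the integrated Bochner method \citep{BCDP06,CL26}.

The study of log-Sobolev inequalities for quantum lattice systems goes back to \citet{MZ95} and \citet{OZ99}.
\citet{TPK14} obtained constants independent of $n$ for product and quasi-free semigroups.
For commuting Hamiltonians, \citet{KB16} characterised the spectral gap by a clustering property and left the log-Sobolev inequality open.
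Since then the weaker mLSI has been proved for commuting chains and, under mixing conditions, for nearest-neighbour commuting interactions \citep{CRS20,BCG24,KACR25} and for CSS codes \citep{SCG25}.
For non-commuting Hamiltonians at high temperature, a constant gap and mixing time $O(\log n)$ are known \citep{RSA24a,RSA24b,BLMT25}.
What Theorem~\ref{thm:noncomm} adds is the log-Sobolev inequality and the decay of relative entropy.
We are not aware of an earlier log-Sobolev constant independent of $n$ in the generality of either theorem.
In a different direction, \citet{Erc26} extended the theorem of \citet{CGM21} to matrix-valued functions of a classical random basis.

For classical systems our criterion also applies to partite high-dimensional expanders (Corollary~\ref{cor:pairs}).
It does not contain the mLSI for matroids, which has no dependence on the marginals.
We leave two problems open.
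Is it enough to test boxes in Theorem~\ref{thm:davies}, instead of regions of all shapes?
Is there a finite-size criterion for non-commuting Hamiltonians at all temperatures?

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} states the general criterion and its corollaries.
They are proved in Section~\ref{sec:gradient}, together with Theorem~\ref{thm:davies}.
Section~\ref{sec:noncomm} proves Theorem~\ref{thm:noncomm}, and Appendix~\ref{sec:decay} proves \eqref{eqn:decay}.

\section{Preliminaries}\label{sec:prelim}

This section collects what we need about entropy, Markov semigroups and Gibbs samplers.

\subsection{Entropy and derivations}

Let $\MM$ be the algebra of complex matrices of a fixed size, with the inner product $\ip xy=\tr x^*y$.
We write $\|x\|_2$, $\|x\|_1$ and $\|x\|$ for the Hilbert--Schmidt, trace and operator norms.
Norms and adjoints of linear maps on $\MM$ refer to $\|\cdot\|_2$.
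Fix a positive definite state $\sigma\in\MM$.
For Hermitian $\phi$, let
\[
 \ent(\phi):=\tr\phi^2\log\phi^2-\|\phi\|_2^2\log\|\phi\|_2^2,\qquad
 \Ent(\phi):=\ent(\phi)-\tr\phi^2\log\sigma .
\]
Both are homogeneous of degree two, and $\Ent(\phi)=D(\phi^2\|\sigma)$ if $\|\phi\|_2=1$.
We do not require $\phi$ to be positive.
With $h(x):=x\log x^2$ and $h(0):=0$, define
\[
 G\phi:=\tfrac12\big(\phi\log\sigma+(\log\sigma)\phi\big),\qquad \Omega(\phi):=h(\phi)-G\phi .
\]
Note that $\Ent(\phi)=\ent(\phi)-\ip\phi{G\phi}$.

For $A\in\MM$, write $A(t):=\sigma^{\ii t}A\sigma^{-\ii t}$ and $A_\pm:=\sigma^{\pm1/4}A\sigma^{\mp1/4}$.
There is a unique finite decomposition $A=\sum_{\omega\in\mathbb{R}}A_\omega$ with $[\log\sigma,A_\omega]=\omega A_\omega$, and $A(t)=\sum_\omega e^{\ii\omega t}A_\omega$.
The \emph{derivation} along $A$ is
\begin{align}\label{eqn:derivation}
 \partial_A\phi:=A_+\phi-\phi A_-=\sigma^{1/4}\big[A,\sigma^{-1/4}\phi\sigma^{-1/4}\big]\sigma^{1/4}.
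\end{align}
It satisfies
\begin{align}\label{eqn:leibniz}
 [\partial_A,\partial_B]=\partial_{[A,B]},\qquad \partial_{AB}\phi=A_+\partial_B\phi+(\partial_A\phi)B_- .
\end{align}
If $A$ is Hermitian, then $\partial_A^*\phi=A_-\phi-\phi A_+$, and $\ii\partial_A$ preserves Hermitian matrices.

\subsection{Gibbs samplers}\label{sec:samplers}

A \emph{Laplacian} is a positive semi-definite map $\cL$ on $\MM$ such that $\cL\sigma^{1/2}=0$ and $e^{-t\cL}$ is completely positive for $t\ge0$.
It evolves states by
\[
 \rho_t:=\sigma^{1/4}\,e^{-t\cL}\big(\sigma^{-1/4}\rho\sigma^{-1/4}\big)\,\sigma^{1/4}.
\]
These are the quantum Markov semigroups that are reversible for $\sigma$ in the KMS sense.

For each site $i$, let $\mathcal{P}_i$ be a finite set of Hermitian operators on that site which, together with the identity, spans all such operators.
Let $c$ be a positive even function.
The \emph{Davies Laplacian} has the summands
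\[
 \cL^{\mathrm D}_i:=\sum_{A\in\mathcal{P}_i}\sum_\omega c(\omega)\,\partial_{A_\omega}^*\partial_{A_\omega}.
\]
On states, this is the Lindblad generator with jump operators $A_\omega$ and rates $2c(\omega)e^{\omega/2}$.

For $q=2$, let $(A_a)$ be the $3n$ single-site Pauli matrices, and define
\begin{align}\label{eqn:park}
 \cL^{\mathrm P}:=\sum_a\int_{\mathbb{R}}\partial_{A_a(t)}^*\partial_{A_a(t)}\,\frac{dt}{\cosh2\pi t}.
\end{align}
For Hermitian $A$ we have $\partial_A^*\partial_A\phi=A_-A_+\phi+\phi A_-A_+-A_+\phi A_+-A_-\phi A_-$.
Since $\int e^{\ii\omega t}\,dt/\cosh2\pi t=1/(2\cosh(\omega/4))$, it follows that $\cL^{\mathrm P}\phi=N\phi+\phi N-\sum_aA_a\phi A_a$ for a Hermitian matrix $N$.
Thus $\cL^{\mathrm P}$ is a Laplacian, with jump operators $(A_a)_+$.

\subsection{Local updates}\label{sec:updates}

Let $\cA\subseteq\MM$ be a unital $*$-subalgebra containing $\sigma$.
A unital $*$-subalgebra $\cN\subseteq\cA$ is \emph{invariant} if it is closed under $A\mapsto A(t)$ for all real $t$.
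It is then closed under $A\mapsto A_\omega$ and $A\mapsto A_\pm$ as well.

A \emph{system of updates} is a finite family $(\cN_i)_{i\in V}$ of invariant subalgebras.
One should think of $\cN_i$ as the observables that the $i$th update leaves unchanged.
Let $\Pi_i$ be the orthogonal projection of $\cA$ onto $\sigma^{1/4}\cN_i\sigma^{1/4}$.
It preserves Hermitian matrices, since its range is closed under adjoints.
For $U\subseteq V$, put
\[
 Q_i:=I-\Pi_i,\qquad \cL_U:=\sum_{i\in U}Q_i .
\]
The \emph{pinning cost} is the least $\kappa\ge0$ such that, for all $U\subseteq V$,
\begin{align}\label{eqn:kappa}
 \Ent(\phi)\le\kappa\,|V\setminus U|\qquad\text{for all Hermitian $\phi\in\ker\cL_U$ with $\|\phi\|_2=1$.}
\end{align}
We assume that $\ker\cL_V$ is spanned by $\sigma^{1/2}$, so that $\kappa$ exists.

In the classical case, $\sigma$ is a distribution on configurations, $\cA$ is the algebra of functions on its support, and $\cN_i$ consists of the functions that do not depend on the $i$th spin.
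Then $\cL_U$ is the Laplacian of the Glauber dynamics on $U$, taken under all boundary conditions at once.
If these chains are irreducible, and all non-zero conditional marginals of single spins are at least $b$, then $\kappa\le\log(1/b)$.

\section{Main results}\label{sec:main}

Our criterion asks for the inequality $\cL_U^2\succeq\delta\cL_U$ to survive when the distant terms are taken out.

\begin{theorem}\label{thm:main}
Consider a system of updates with pinning cost $\kappa$.
For each $i\in V$ let $B_i\subseteq V$ be a set of size at most $m$.
Suppose that, for some $\delta>0$ and every $U\subseteq V$,
\begin{align}\label{eqn:criterion}
 \cL_U^2-\sum_{i\in U}Q_i\,\cL_{U\setminus B_i}\,Q_i\succeq\delta\,\cL_U .
\end{align}
Then
\[
 \alpha(\cL_V)\ge\frac{\delta}{m\kappa+2}.
\]
\end{theorem}

The first corollary is a finite-size criterion.

\begin{corollary}\label{cor:lattice}
Consider a system of updates with $V\subset\mathbb{Z}^d$ and pinning cost $\kappa$, in which $Q_i$ and $Q_j$ commute whenever $\|i-j\|_\infty>r$.
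Let $\ell>r$ be an integer, and suppose that $\gap(\cL_U)\ge\gamma$ for all $U$ of diameter less than $\ell$.
If $\delta:=\gamma-dr(2r+1)^d/\ell$ is positive, then
\[
 \alpha(\cL_V)\ge\frac{\delta}{(2\ell)^d\kappa+2}.
\]
\end{corollary}

The second corollary needs no geometry and looks only at pairs.
For $i\ne j$ let $c_{ij}:=\|\Pi_i\Pi_j-\Pi_{ij}\|$, where $\Pi_{ij}$ projects onto the intersection of the two ranges, and let $c_{ii}:=0$.

\begin{corollary}\label{cor:pairs}
If a system of updates with pinning cost $\kappa$ satisfies $\lambda_{\max}(c)+\max_i\sum_jc_{ij}^2\le1-\delta$ for some $\delta>0$, then $\alpha(\cL_V)\ge\delta/(\kappa+2)$.
\end{corollary}

For a weighted partite complex with connected links, $c_{ij}$ is the worst second eigenvalue of a codimension-two link of type $\{i,j\}$, taken as $0$ for a link with a single edge.
This is the pairwise spectral influence of \citet{LO25}, who proved spectral independence when $\lambda_{\max}(c)<1$; see also \citet{CL26}.

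\section{Entropy of the gradient}\label{sec:gradient}

We begin with the Euler--Lagrange equation.

\begin{lemma}\label{lem:EL}
Let $\cL$ be a self-adjoint map on the Hermitian elements of $\cA$.
Let $M$ be the maximum of $\Ent(\phi)-\ip\phi{\cL\phi}$ over Hermitian $\phi\in\cA$ with $\|\phi\|_2=1$.
Then every maximiser satisfies $\cL\phi=\Omega(\phi)-M\phi$, and every Hermitian $\psi\in\cA$ satisfies
\begin{align}\label{eqn:defect}
 \Ent(\psi)\le\ip\psi{\cL\psi}+M\|\psi\|_2^2 .
\end{align}
\end{lemma}
\begin{proof}
The function $f(x)=x^2\log x^2$ is continuously differentiable on $\mathbb{R}$.
Hence so is $\phi\mapsto\tr f(\phi)$, with gradient $f'(\phi)=2h(\phi)+2\phi$.
At a maximiser on the unit sphere, $\Omega(\phi)-\cL\phi$ is therefore a multiple of $\phi$.
Pairing with $\phi$ shows that the multiple is $M$.
Inequality \eqref{eqn:defect} holds by homogeneity.
\end{proof}

For real $x,y$, not both zero, let $h[x,y]:=(h(x)-h(y))/(x-y)$, with $h[x,x]:=h'(x)$. Then
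\begin{align}\label{eqn:scalar}
 h[x,y]\le2+2\log\frac{|x|+|y|}2 .
\end{align}
Indeed, if $xy\ge0$, then $h[x,y]$ is the average of $h'(t)=2+2\log|t|$ between $x$ and $y$, and Jensen's inequality applies.
If $xy<0$, then $h[x,y]$ is a convex combination of $\log x^2$ and $\log y^2$, so it is at most $2\log(|x|+|y|)$, and $2\log2<2$.

For diagonal matrices, the next lemma is \eqref{eqn:scalar} combined with the non-negativity of relative entropy.
In general $x$ acts from the left and $y$ from the right, and we differentiate an interpolation inequality instead.

\begin{lemma}\label{lem:key}
Let $x,y$ be Hermitian with $\|x\|_2,\|y\|_2\le1$.
Let $(u_j)$ and $(v_l)$ be orthonormal eigenbases of $x$ and $y$, with eigenvalues $x_j$ and $y_l$.
Let $\psi$ be Hermitian, and suppose that $\psi_{jl}:=u_j^*\psi v_l$ vanishes whenever $x_j=y_l=0$.
Then, omitting such pairs from the sum,
\[
 \sum_{j,l}h[x_j,y_l]\,|\psi_{jl}|^2\le\ent(\psi)+2\|\psi\|_2^2 .
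\]
\end{lemma}
\begin{proof}
We may assume that $\|\psi\|_2=1$.
The map $T\chi:=\frac12(|x|\chi+\chi|y|)$ on $\MM$ is positive semi-definite.
Its eigenvectors are $u_jv_l^*$, its eigenvalues are $(|x_j|+|y_l|)/2$, and $\psi$ is orthogonal to its kernel.
By H\"older's inequality, $\|T\chi\|_1\le\|\chi\|_2$.
Taking all powers on the supports, consider
\[
 F(z):=\tr\big(\psi|\psi|^{-z}\cdot T^z\psi\big).
\]
This function is entire, and bounded on the strip $0\le\operatorname{Re}z\le1$.
If $\operatorname{Re}z=0$, both factors have Hilbert--Schmidt norm $1$, so $|F(z)|\le1$.
If $\operatorname{Re}z=1$, the first factor has operator norm $1$, and $\|T^z\psi\|_1\le\|T^{z-1}\psi\|_2=1$, so again $|F(z)|\le1$.
By the three-lines theorem, $|F|\le1$ on the strip.
Since $F(0)=1$, we get
\[
 0\ge F'(0)=\ip\psi{(\log T)\psi}-\tfrac12\ent(\psi).
\]
By \eqref{eqn:scalar}, the sum in the statement is at most $2+2\ip\psi{(\log T)\psi}$.
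\end{proof}

The state $\sigma$ enters through a chain rule, similar to that of \citet{CM17} for the logarithm.

\begin{lemma}\label{lem:chain}
Suppose that $[\log\sigma,A]=\omega A$, and let $\phi$ be Hermitian with eigenvalues $\phi_j$.
In an eigenbasis of $\phi$,
\[
 \big(\partial_A\Omega(\phi)+G\partial_A\phi\big)_{jl}=h\big[e^{-\omega/4}\phi_j,\,e^{\omega/4}\phi_l\big]\,(\partial_A\phi)_{jl},
\]
where the right side is read as $0$ if $\phi_j=\phi_l=0$.
\end{lemma}
\begin{proof}
We have $\partial_A\phi=e^{\omega/4}A\phi-e^{-\omega/4}\phi A$. Hence
\[
 \partial_AG\phi-G\partial_A\phi=\tfrac12e^{\omega/4}[A,\log\sigma]\phi-\tfrac12e^{-\omega/4}\phi[\log\sigma,A]
 =-\tfrac\omega2\big(e^{\omega/4}A\phi+e^{-\omega/4}\phi A\big).
\]
As $h(e^{\pm\omega/4}x)=e^{\pm\omega/4}(h(x)\pm\frac\omega2x)$, this gives
\[
 \partial_A\Omega(\phi)+G\partial_A\phi=A\,h(e^{\omega/4}\phi)-h(e^{-\omega/4}\phi)\,A .
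\]
It remains to compare entries with $(\partial_A\phi)_{jl}=(e^{\omega/4}\phi_l-e^{-\omega/4}\phi_j)A_{jl}$.
\end{proof}

\begin{lemma}\label{lem:gradient}
In a system of updates, every Hermitian $\phi\in\cA$ with $\|\phi\|_2=1$ satisfies
\[
 \ip{Q_i\phi}{\Omega(\phi)}\le\Ent(Q_i\phi)+2\|Q_i\phi\|_2^2 .
\]
\end{lemma}
\begin{proof}
Let $y=\Pi_i\phi$ and $\psi=\phi-y$.
The commutant of $\cN_i$ in $\MM$ is closed under $A\mapsto A(t)$, so it has a basis of eigenvectors $A$ of $[\log\sigma,\cdot\,]$.
By \eqref{eqn:derivation} and the double commutant theorem, the range of $\Pi_i$ is the common kernel of the corresponding maps $\partial_A$.
Since $\partial_Ay=0$, Lemma~\ref{lem:chain} gives $\partial_A\Omega(y)=0$.
Thus $\Omega(y)$ lies in the range of $\Pi_i$, and
\[
 \ip\psi{\Omega(\phi)}=\ip\psi{\Omega(\phi)-\Omega(y)}=\ip\psi{h(\phi)-h(y)}-\ip\psi{G\psi}.
\]
Use the notation of Lemma~\ref{lem:key} with $x=\phi$.
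Then $\psi_{jl}=(x_j-y_l)u_j^*v_l$, and $u_j^*(h(\phi)-h(y))v_l=h[x_j,y_l]\psi_{jl}$.
That lemma now bounds the first term on the right by $\ent(\psi)+2\|\psi\|_2^2$.
\end{proof}

We can now prove the general criterion.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\Lambda>(m\kappa+2)/\delta$.
For $U\subseteq V$, let $M(U)$ be the maximum in Lemma~\ref{lem:EL} for the map $\Lambda\cL_U$.
It suffices to show that $M(V)\le0$.

Choose $U$ to maximise $M(U)-\kappa|V\setminus U|$.
Then, for every $i$,
\begin{align}\label{eqn:maximal}
 M(U\setminus B_i)\le M(U)+m\kappa .
\end{align}
Let $\phi$ attain $M(U)$, and let $\psi_i=Q_i\phi$.
Pairing the Euler--Lagrange equation with $\psi_i$,
\begin{align*}
 \Lambda\ip{\psi_i}{\cL_U\phi}
 &=\ip{\psi_i}{\Omega(\phi)}-M(U)\|\psi_i\|_2^2\\
 &\le\Ent(\psi_i)+\big(2-M(U)\big)\|\psi_i\|_2^2 \tag{by Lemma~\ref{lem:gradient}}\\
 &\le\Lambda\ip{\psi_i}{\cL_{U\setminus B_i}\psi_i}+(m\kappa+2)\|\psi_i\|_2^2 . \tag{by \eqref{eqn:defect} and \eqref{eqn:maximal}}
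\end{align*}
Summing over $i\in U$ and using \eqref{eqn:criterion}, we obtain
\[
 \Lambda\delta\,\ip\phi{\cL_U\phi}\le(m\kappa+2)\ip\phi{\cL_U\phi}.
\]
By the choice of $\Lambda$, this forces $\cL_U\phi=0$.
Then $M(U)=\Ent(\phi)\le\kappa|V\setminus U|$ by \eqref{eqn:kappa}.
By the choice of $U$, we conclude that $M(V)\le M(U)-\kappa|V\setminus U|\le0$.
\end{proof}

The next proof is the averaging argument of \citet{Kna88}.

\begin{proof}[Proof of Corollary~\ref{cor:lattice}]
Let $B_i=\{j\in V:\|i-j\|_\infty<\ell\}$.
For $j\notin B_i$ we have $Q_iQ_jQ_i=Q_iQ_j$.
So the left side of \eqref{eqn:criterion} is the sum of $Q_iQ_j$ over the ordered pairs $i,j\in U$ at distance less than $\ell$.

For each translate $B$ of $\{1,\dots,\ell\}^d$, the hypothesis gives $\cL_{U\cap B}^2\succeq\gamma\cL_{U\cap B}$.
Summing over $B$ and dividing by $\ell^d$,
\[
 \sum_{i,j\in U}w_{ij}Q_iQ_j\succeq\gamma\cL_U,\qquad w_{ij}:=\prod_{s=1}^d\max\Big\{0,\,1-\frac{|i_s-j_s|}\ell\Big\}.
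\]
What remains is the sum of $(1-w_{ij})Q_iQ_j$ over the pairs at distance less than $\ell$.
A pair at distance more than $r$ commutes, so its term is positive semi-definite.
For the other pairs, $0\le1-w_{ij}\le dr/\ell$ and $Q_iQ_j+Q_jQ_i\succeq-(Q_i+Q_j)$.
Hence the remainder is at least $-(dr/\ell)(2r+1)^d\cL_U$, and \eqref{eqn:criterion} holds with $m=(2\ell)^d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pairs}]
Take $B_i=\{i\}$, and let $a_i=\|Q_i\phi\|_2$.
By Jordan's lemma, for $i\ne j$ the space $\cA$ splits into orthogonal blocks of dimension at most two that are invariant under $Q_i$ and $Q_j$.
On a block of dimension one, $Q_iQ_j=Q_iQ_jQ_i$.
On an irreducible block of dimension two, both are projections onto lines, and the cosine of the angle between the lines is at most $c_{ij}$.
Summing over the blocks with the Cauchy--Schwarz inequality,
\[
 \operatorname{Re}\ip{Q_i\phi}{Q_j\phi}-\|Q_jQ_i\phi\|_2^2\ge-c_{ij}a_ia_j-c_{ij}^2a_i^2 .
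\]
Thus the quadratic form of the left side of \eqref{eqn:criterion} is at least
$\sum_{i\in U}a_i^2-\sum_{i,j\in U}(c_{ij}a_ia_j+c_{ij}^2a_i^2)\ge\delta\sum_{i\in U}a_i^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:davies}]
Let $\cA=\MM$, and let $\cN_i$ be the commutant of $\{A_\omega:A\in\mathcal{P}_i,\ \omega\in\mathbb{R}\}$.
This is an invariant subalgebra whose elements act trivially on site $i$.
By \eqref{eqn:derivation}, the kernel of $\cL^{\mathrm D}_i$ is the range of $\Pi_i$.
The hypothesis for $U=\{i\}$ therefore gives
\begin{align}\label{eqn:compare}
 \gamma Q_i\preceq\cL^{\mathrm D}_i\preceq Q_i .
\end{align}
So $\cL_U$ dominates $\sum_{i\in U}\cL^{\mathrm D}_i$ and has the same kernel, and it inherits the gap hypothesis.

Since $H$ is commuting, for $A\in\mathcal{P}_i$ the evolution $A(t)$ involves only the terms $H_X$ with $i\in X$.
Thus each $A_\omega$ is supported within distance $R$ of $i$.
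If $\|i-j\|_\infty>r:=2R$, then $\cL^{\mathrm D}_i$ and $\cL^{\mathrm D}_j$ commute, and so do their spectral projections $Q_i$ and $Q_j$.

Next we bound the pinning cost.
Let $\phi\in\ker\cL_U$ be Hermitian with $\|\phi\|_2=1$, and let $S=V\setminus U$.
By invariance, $\phi=Y\sigma^{1/2}$ for some $Y\in\bigcap_{i\in U}\cN_i$, and $Y$ acts only on $S$.
Then $\phi^2=\sigma^{1/2}Y^*Y\sigma^{1/2}\preceq\|Y\|^2\sigma$.
As the logarithm is operator monotone, $\Ent(\phi)\le\log\|Y\|^2$.
Let $\sigma'$ be the Gibbs state of the terms that avoid $S$.
Since the terms commute, $\sigma\succeq e^{-2\beta\Delta|S|}\sigma'$.
Since $\sigma'$ is maximally mixed on $S$,
\[
 1=\tr(\sigma Y^*Y)\ge e^{-2\beta\Delta|S|}q^{-|S|}\|Y\|^2 .
\]
Hence $\kappa\le\log q+2\beta\Delta$.

Apply Corollary~\ref{cor:lattice} with $\ell=\lceil2dr(2r+1)^d/\gamma\rceil$, so that $\delta\ge\gamma/2$.
Together with \eqref{eqn:compare}, it gives
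\[
 \alpha(\cL^{\mathrm D})\ge\gamma\,\alpha(\cL_V)\ge\frac{\gamma^2}{2(2\ell)^d(\log q+2\beta\Delta)+4}. \qedhere
\]
\end{proof}

\section{Non-commuting Hamiltonians}\label{sec:noncomm}

In this section $q=2$, the letter $C$ denotes constants that depend only on $k$ and $\Delta$, and $\beta$ is small enough in terms of $k$ and $\Delta$.
Let $s(a)$ be the site of the Pauli matrix $A_a$, and put
\[
 \partial_a:=\partial_{A_a},\qquad \mathcal{K}:=\sum_a\partial_a^*\partial_a,\qquad \Gamma(\phi):=\ip\phi{\mathcal{K}\phi}=\sum_a\|\partial_a\phi\|_2^2 .
\]
The map $\mathcal{K}$ need not be a Laplacian, but its derivations at different sites commute exactly.
It was used as an auxiliary operator by \citet{BC25}.
We will show that $\Ent(\phi)\le\Gamma(\phi)$ for all Hermitian $\phi$.
The proof follows that of Theorem~\ref{thm:main}, with two changes.
The chain rule now has an error term.
To control it we need the derivations at all sites, so we reset a site instead of switching it off.

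We first record the locality estimates.
For $s(a)\ne s(b)$, let $\eps_{ab}=\eps_{ba}$ be the largest value of $\|[X,Y]\|$ over $X\in\{A_a,(A_a)_\pm\}$ and $Y\in\{A_b,(A_b)_\pm\}$.

\begin{lemma}\label{lem:local}
For every $a$, we have $\|(A_a)_\pm-A_a\|\le C\beta$ and $\sum_{b:s(b)\ne s(a)}\eps_{ab}\le C\beta$.
In particular, $\|\partial_a\|\le4$ and $\|\partial_a^*-\partial_a\|\le C\beta$.
\end{lemma}
\begin{proof}
Call two sites adjacent if some term of $H$ contains both.
Expand $(A_a)_\pm=\sum_{m\ge0}\frac{(\mp\beta/4)^m}{m!}\operatorname{ad}_H^m(A_a)$.
The operator $\operatorname{ad}_H^m(A_a)$ is a sum of at most $\prod_{j<m}\Delta(1+jk)\le m!(k\Delta)^m$ nested commutators, each of norm at most $2^m$.
So the $m$th term has norm at most $\theta^m$, where $\theta=\beta k\Delta/2$, and it is supported within distance $m$ of $s(a)$.
This proves the first bound.
The $m$th term for $a$ commutes with the $m'$th term for $b$ unless $s(b)$ is within distance $p=m+m'$ of $s(a)$.
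There are at most $3(k\Delta+1)^p$ such $b$, and hence
\[
 \sum_b\eps_{ab}\le6\sum_{p\ge1}(p+1)\theta^p(k\Delta+1)^p\le C\beta . \qedhere
\]
\end{proof}

Let $A^{(0)}=A$ and $A^{(p+1)}=[\log\sigma,A^{(p)}]$.
For $\phi\in\MM$, consider the tuples
\[
 w_p(t):=\big(\partial_{A_a^{(p)}(t)}\phi\big)_a ,
\]
with the norm $|(\chi_a)_a|:=(\sum_a\|\chi_a\|_2^2)^{1/2}$.
Thus $|w_0(0)|^2=\Gamma(\phi)$.

\begin{lemma}\label{lem:gronwall}
For all real $t$, we have $|w_1(t)|,|w_2(t)|\le C\beta|w_0(t)|$, and
\[
 e^{-2|t|}\Gamma(\phi)\le|w_0(t)|^2\le e^{2|t|}\Gamma(\phi).
\]
\end{lemma}
\begin{proof}
For $p=1,2$, the operator $A_a^{(p)}$ has norm at most $C\beta$ and is supported within distance $2$ of $s(a)$.
It is therefore a combination of at most $C$ products of Pauli matrices in that ball, with coefficients at most $C\beta$.
By \eqref{eqn:leibniz} and Lemma~\ref{lem:local}, $\|\partial_{A_a^{(p)}}\phi\|_2\le C\beta\sum_b\|\partial_b\phi\|_2$, where $s(b)$ ranges over the ball.
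Squaring and summing over $a$ proves the first claim at $t=0$, for every $\phi$.
It extends to all $t$ because $\partial_{A(t)}\phi=\sigma^{\ii t}\,\partial_A(\sigma^{-\ii t}\phi\sigma^{\ii t})\,\sigma^{-\ii t}$.
Finally, $w_0'=\ii w_1$ and $C\beta\le1$, so the second claim follows from Gronwall's inequality.
\end{proof}

The following takes the place of Lemma~\ref{lem:gradient}.

\begin{lemma}\label{lem:gradient2}
Let $\phi$ be Hermitian with $\|\phi\|_2=1$, and let $\psi_a=\ii\partial_a\phi$. Then
\[
 \ip{\mathcal{K}\phi}{\Omega(\phi)}\le\sum_a\Ent(\psi_a)+(2+C\beta)\Gamma(\phi).
\]
\end{lemma}
\begin{proof}
Work in an eigenbasis of $\phi$, and omit the entries with $\phi_j=\phi_l=0$, which vanish in all the identities below.
Let $g_{jl}(\omega)=h[e^{-\omega/4}\phi_j,e^{\omega/4}\phi_l]$.
Applying Lemma~\ref{lem:chain} to each component $(A_a)_\omega$ and summing,
\begin{align*}
 \big(\partial_a\Omega(\phi)+G\partial_a\phi\big)_{jl}&=h[\phi_j,\phi_l]\,(\partial_a\phi)_{jl}+(r_a)_{jl},\\
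 (r_a)_{jl}&:=\sum_\omega\big(g_{jl}(\omega)-g_{jl}(0)\big)\big(\partial_{(A_a)_\omega}\phi\big)_{jl}.
\end{align*}
Pair this with $\partial_a\phi$, and use Lemma~\ref{lem:key} with $x=y=\phi$ and $\psi=\psi_a$.
We get
\[
 \ip{\partial_a\phi}{\partial_a\Omega(\phi)}\le\Ent(\psi_a)+2\|\psi_a\|_2^2+\|\psi_a\|_2\|r_a\|_2 .
\]
So it suffices to show that $|(r_a)_a|\le C\beta\,\Gamma(\phi)^{1/2}$.

If exactly one of $\phi_j,\phi_l$ is zero, then $g_{jl}$ is affine with slope $\pm\frac12$.
Otherwise,
\[
 g_{jl}(\omega)=\log|\phi_j\phi_l|+f\big(\log|\phi_l/\phi_j|+\omega/2\big),
\]
where $f(u)=u\coth(u/2)$ if the two eigenvalues have the same sign, and $f(u)=u\tanh(u/2)$ if not.
In both cases $f'$ is bounded on $\mathbb{R}$.
Moreover, $f''$ is holomorphic for $|\operatorname{Im}u|<\pi$, and it decays exponentially in $|\operatorname{Re}u|$, uniformly for $|\operatorname{Im}u|\le2$.
Shifting the contour shows that its Fourier transform is $O(e^{-2|t|})$.
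Therefore, in all cases,
\[
 |g_{jl}'(0)|\le C,\qquad g_{jl}''(\omega)=\int_{\mathbb{R}}\mu_{jl}(t)e^{\ii\omega t}\,dt\quad\text{with}\quad|\mu_{jl}(t)|\le Ce^{-4|t|}.
\]
By Taylor's formula, $g_{jl}(\omega)-g_{jl}(0)=g_{jl}'(0)\,\omega+\int_0^1(1-\xi)\,\omega^2g_{jl}''(\xi\omega)\,d\xi$.
Since $\sum_\omega\omega^pe^{\ii\omega t}A_\omega=A^{(p)}(t)$, it follows that
\[
 |(r_a)_{jl}|\le C\big|(\partial_{A_a^{(1)}}\phi)_{jl}\big|+C\int_0^1\!\!\int_{\mathbb{R}}e^{-4|t|}\big|(\partial_{A_a^{(2)}(\xi t)}\phi)_{jl}\big|\,dt\,d\xi .
\]
Minkowski's inequality over $(a,j,l)$ and Lemma~\ref{lem:gronwall} now give
\[
 |(r_a)_a|\le C|w_1(0)|+C\int_0^1\!\!\int_{\mathbb{R}}e^{-4|t|}|w_2(\xi t)|\,dt\,d\xi\le C\beta\,\Gamma(\phi)^{1/2}. \qedhere
\]
\end{proof}

Next we verify the analogue of \eqref{eqn:criterion}.
Write $\Gamma_{\ne i}(\psi):=\sum_{b:s(b)\ne i}\|\partial_b\psi\|_2^2$.

\begin{lemma}\label{lem:bochner}
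For every $\phi\in\MM$,
\[
 \|\mathcal{K}\phi\|_2^2\ge\sum_a\Gamma_{\ne s(a)}(\partial_a\phi)+(8-C\beta)\Gamma(\phi).
\]
\end{lemma}
\begin{proof}
We have $\|\mathcal{K}\phi\|_2^2=\sum_{a,b}\ip{\partial_a\phi}{\partial_a\partial_b^*\partial_b\phi}$.
If $s(a)\ne s(b)$, then $\partial_a$ and $\partial_b$ commute by \eqref{eqn:leibniz}, so
\[
 \partial_a\partial_b^*\partial_b=\partial_b^*\partial_b\partial_a+[\partial_a,\partial_b^*]\partial_b .
\]
The first summands contribute $\sum_a\Gamma_{\ne s(a)}(\partial_a\phi)$.
Left and right multiplications commute, so $\|[\partial_a,\partial_b^*]\|\le2\eps_{ab}$.
By Lemma~\ref{lem:local}, the second summands contribute at most $2\sum_{a,b}\eps_{ab}\|\partial_a\phi\|_2\|\partial_b\phi\|_2\le C\beta\Gamma(\phi)$ in absolute value.

In the terms with $s(a)=s(b)$, replacing $\partial_b^*$ by $\partial_b$ changes the sum by at most $C\beta\Gamma(\phi)$.
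Let $P_0=I$, and let $P_1,P_2,P_3$ be the Pauli matrices at $s(a)$.
For every $X$,
\[
 \sum_{p=1}^3[P_p,[P_p,X]]=8X-2\sum_{p=0}^3P_pXP_p ,
\]
and the last sum commutes with $A_a$.
By \eqref{eqn:derivation}, $\sum_{b:s(b)=s(a)}\partial_a\partial_b\partial_b=8\partial_a$.
So these terms contribute $8\Gamma(\phi)$.
\end{proof}

The last ingredient resets one site at a bounded cost in entropy.

\begin{lemma}\label{lem:reset}
For every site $i$ and every Hermitian $\psi$, there are Hermitian $\chi_0,\dots,\chi_3$ such that $\sum_p\|\chi_p\|_2^2=\|\psi\|_2^2$ and
\begin{align*}
 \Ent(\psi)&\le\sum_p\Ent(\chi_p)+(\log4+C\beta)\|\psi\|_2^2,\\
 \sum_p\Gamma(\chi_p)&\le\Gamma_{\ne i}(\psi)+C\beta\|\psi\|_2^2 .
\end{align*}
\end{lemma}
\begin{proof}
Assume that $\|\psi\|_2=1$.
Let $P_0,\dots,P_3$ be as above, at site $i$.
Define $\tau(X)=\frac14\sum_pP_pXP_p$ and $T_pX=\tau(P_pX)$.
Each $T_pX$ acts trivially on site $i$, and $X=\sum_pP_p\,T_pX$ is an orthogonal decomposition.
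Hence $\sum_p\|T_pX\|_2^2=\|X\|_2^2$.
The matrices $\chi_p:=T_p\psi$ are Hermitian, and $\eta:=\tau(\psi^2)=\sum_p\chi_p^2$.

Since $\psi^2\preceq4\eta$, we have $D(\psi^2\|\eta)\le\log4$.
Since $\eta$ acts trivially on site $i$, we have $\tr\psi^2\log\eta=\tr\eta\log\eta$.
By the concavity of von Neumann entropy,
\[
 \ent(\psi)\le\tr\eta\log\eta+\log4\le\sum_p\ent(\chi_p)+\log4 .
\]
Also $|\tr(\psi^2-\eta)\log\sigma|\le\beta\|H-\tau(H)\|\le2\beta\Delta$.
This proves the first inequality.

Suppose that $s(b)\ne i$, and let $\eps_b=\max_{a:s(a)=i}\eps_{ab}$.
Each $T_p$ is an average of maps $X\mapsto PXP'$, where $P$ and $P'$ are among $P_0,\dots,P_3$ up to a phase.
Thus $\|[\partial_b,T_p]\|\le2\eps_b$, and
\[
 \sum_p\|\partial_b\chi_p\|_2^2\le\big(\|\partial_b\psi\|_2+4\eps_b\big)^2\le\|\partial_b\psi\|_2^2+C\eps_b .
\]
If $s(b)=i$, then $A_b$ commutes with $\chi_p$, so $\|\partial_b\chi_p\|_2\le C\beta$.
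Summing over $b$ and using Lemma~\ref{lem:local} proves the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noncomm}]
Apply Lemma~\ref{lem:EL} to $\mathcal{K}$.
Let $M$ be the maximum, let $\phi$ be a maximiser, and let $\psi_a=\ii\partial_a\phi$.
Reset $\psi_a$ at the site $s(a)$ by Lemma~\ref{lem:reset}, and apply \eqref{eqn:defect} to each $\chi_p$.
This gives
\[
 \Ent(\psi_a)\le\Gamma_{\ne s(a)}(\psi_a)+(M+\log4+C\beta)\|\psi_a\|_2^2 .
\]
By the Euler--Lagrange equation and Lemma~\ref{lem:gradient2},
\[
 \|\mathcal{K}\phi\|_2^2=\ip{\mathcal{K}\phi}{\Omega(\phi)}-M\Gamma(\phi)\le\sum_a\Gamma_{\ne s(a)}(\psi_a)+(2+\log4+C\beta)\Gamma(\phi).
\]
Since $2+\log4<8$ and $\beta$ is small, Lemma~\ref{lem:bochner} forces $\Gamma(\phi)=0$.
By \eqref{eqn:derivation}, $\phi=\pm\sigma^{1/2}$, and so $M=0$.
Hence $D(\rho\|\sigma)\le\Gamma(\sqrt\rho)$ for every state $\rho$.
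Finally, by \eqref{eqn:park} and Lemma~\ref{lem:gronwall},
\[
 \ip{\sqrt\rho}{\cL^{\mathrm P}\sqrt\rho}\ge\Gamma(\sqrt\rho)\int_{\mathbb{R}}e^{-(2+2\pi)|t|}\,dt=\frac{\Gamma(\sqrt\rho)}{1+\pi}\ge\frac15D(\rho\|\sigma).
\]
The decay of relative entropy follows from \eqref{eqn:decay}, as $\pi/10>1/4$.
\end{proof}

\begin{remark}
If $H$ is commuting, each $A_a$ has at most $C$ components $(A_a)_\omega$, all with $|\omega|\le2\beta\Delta$.
By the Cauchy--Schwarz inequality, the Davies Laplacian built from the Pauli matrices then satisfies $\alpha(\cL^{\mathrm D})\ge C^{-1}\inf_{|\omega|\le2\beta\Delta}c(\omega)$ for $\beta\le\beta_0$.
This holds on any interaction graph of bounded degree.
\end{remark}

\appendix
\section{Decay of relative entropy}\label{sec:decay}

For Davies generators, \eqref{eqn:decay} follows with a better constant from \citet{KT13}.
To cover $\cL^{\mathrm P}$ as well, we include a proof for every Laplacian.
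It is an interpolation argument in the manner of \citet{JRSWW18}, and we do not claim it as new.

\begin{lemma}\label{lem:production}
For every Laplacian $\cL$ and every positive definite state $\rho$,
\[
 -\frac{d}{dt}\Big|_{t=0}D(\rho_t\|\sigma)\ge\frac\pi2\ip{\sqrt\rho}{\cL\sqrt\rho}.
\]
\end{lemma}
\begin{proof}
On the strip $0\le\operatorname{Re}z\le1$, define the bounded holomorphic functions
\[
 \Phi(z)=\sigma^{1/4-z/2}\rho^z\sigma^{1/4-z/2},\qquad F_t(z)=\tr\big(\Phi(1-z)\,e^{-t\cL}\Phi(z)\big).
\]
Then $F_0\equiv1$.
Also $F_t(z)=F_t(1-z)$, because $e^{-t\cL}$ is self-adjoint and preserves Hermitian matrices.
The map $S_tX=\sigma^{-1/4}e^{-t\cL}(\sigma^{1/4}X\sigma^{1/4})\sigma^{-1/4}$ is unital and completely positive, so it contracts the operator norm.
If $\operatorname{Re}z=0$, then $F_t(z)=\tr(Y\,S_tX)$, where $X=\sigma^{-z/2}\rho^z\sigma^{-z/2}$ is unitary and $Y=\sigma^{z/2}\rho^{1-z}\sigma^{z/2}$ has trace norm $1$.
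So $|F_t|\le1$ on both boundary lines, and hence on the strip.

Differentiating at $t=0$ shows that the bounded harmonic function $u(z)=\operatorname{Re}\tr(\Phi(1-z)\,\cL\Phi(z))$ is non-negative.
At $x\in(0,1)$, the Poisson kernels of the two boundary lines are $\frac{\sin\pi x}{2(\cosh\pi s\mp\cos\pi x)}$.
Each is at least $\frac12\sin\pi x$ times its value at $x=\frac12$.
Hence $u(x)\ge\frac12\sin(\pi x)\,u(\frac12)$.
As $\cL\Phi(0)=0$, we have $u(0)=0$, and so $u'(0)\ge\frac\pi2u(\frac12)$.
Now $u(\frac12)=\ip{\sqrt\rho}{\cL\sqrt\rho}$.
Since $\Phi'(0)=\sigma^{1/4}(\log\rho-\log\sigma)\sigma^{1/4}$, the derivative $u'(0)=\tr(\Phi'(0)\,\cL\Phi(1))$ is the left side of the lemma.
\end{proof}

If $\rho\succeq\eps\sigma$, then $\rho_t\succeq\eps\sigma$ for all $t\ge0$.
So Lemma~\ref{lem:production} applies at all times, and gives the first part of \eqref{eqn:decay} for positive definite $\rho$.
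The general case follows by continuity.
The second part follows from $D(\rho\|\sigma)\le\log(1/\sigma_{\min})$ and Pinsker's inequality.

\end{document}
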